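# The Quantum Complexity of Stochastic Non-convex Optimization with Anisotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the number of quantum stochastic-gradient queries needed to find an $\varepsilon$-stationary point of an $L$-smooth function on $\mathbb R^d$ with initial suboptimality $\Delta$. Under a variance bound, the best known algorithm uses $\tilde O(\sqrt d\,\varepsilon^{-3})$ queries. It beats stochastic gradient descent only when $d\ll\varepsilon^{-2}$, a range in which no matching lower bound was known. We show that the complexity is governed by the spectrum of the gradient noise. If the noise covariance has eigenvalues at most $\sigma_1^2\ge\dots\ge\sigma_d^2$ at every point, the complexity is

$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\sum_{j=1}^d\min\Big\{\frac{\sigma_j}{\varepsilon},\frac{\sigma_j^2}{\varepsilon^2}\Big\}\Big)\Big),$$

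provided $d$ exceeds a constant times the squared logarithm of this quantity. In particular, the rate is $\varepsilon^{-3}$, with no dependence on $d$, when $\sum_j\sigma_j$ is bounded. Under a variance bound alone, the rate $\min\{\sqrt d\,\varepsilon^{-3},\varepsilon^{-4}\}$ is optimal for all $d\gtrsim\log^2(1/\varepsilon)$.

## 1 Introduction

Many learning problems are solved by running a stochastic gradient method on a non-convex objective. The standard benchmark for such methods is the cost of finding a point $x$ with $\|\nabla F(x)\|\le\varepsilon$. For smooth $F$ and gradient noise of bounded variance, stochastic gradient descent uses $O(\varepsilon^{-4})$ samples [GL13], and no classical algorithm does better in high dimension [ACD+23].

A quantum computer can run the procedure that generates a stochastic gradient in superposition. Sidford and Zhang [SZ23] used this to reduce the cost to $\tilde O(\sqrt d\,\varepsilon^{-3})$ queries. Zhang and Li [ZL23] showed that $\Omega(\varepsilon^{-4})$ queries remain necessary when $d$ is a sufficiently large polynomial in $1/\varepsilon$. Together, these results suggest that quantum speedups are confined to models with few parameters.

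This picture has two gaps. First, the known hard instances use at least one new coordinate for each of $\varepsilon^{-2}$ steps. They do not fit in the dimensions where the algorithm of [SZ23] gives a speedup, so they leave its optimality open. Second, a variance bound ignores the shape of the noise. Noise concentrated in a few directions might be easier to average, even if those directions are unknown and change from point to point.

**Question 1.** *What is the quantum query complexity of finding a stationary point from stochastic gradients? Can anisotropic noise give a speedup that survives in arbitrarily high dimension?*

### 1.1 Our contributions

Let $T=L\Delta/\varepsilon^2$. For a covariance matrix $\Sigma$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$, define

$$Q_\varepsilon(\Sigma)=Q_\varepsilon(\boldsymbol\sigma)=\sum_{j=1}^d\min\{\sigma_j/\varepsilon,\ \sigma_j^2/\varepsilon^2\}.$$

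We write $\Sigma_x$ for the covariance of the stochastic gradient at $x$.

**Theorem 1.1 (Upper bound, informal).** *If $Q_\varepsilon(\Sigma_x)\le Q$ for all $x$, then $O(T(1+Q))$ quantum queries suffice to find an $\varepsilon$-stationary point. The algorithm needs no other information about the noise.*

The bound has no logarithmic factors and assumes only second moments. Our main result is that it is optimal for every spectrum.

**Theorem 1.2 (Lower bound, informal).** *Fix $\boldsymbol\sigma$, let $Q=Q_\varepsilon(\boldsymbol\sigma)$, and suppose $d\gtrsim\log T\cdot\log(T(1+Q))$. Every quantum algorithm needs $\Omega(T(1+Q))$ queries on some problem whose noise eigenvalues are at most $\sigma_1^2,\dots,\sigma_d^2$ everywhere. This holds even if it can choose the random seed and observe stochastic function values.*

**Corollary 1.3.** *Under this condition on $d$, and for $T$ above a universal constant, the query complexity is as follows.*

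| Assumption at every $x$ | Quantum query complexity |
|---|---|
| $\operatorname{tr}\Sigma_x\le\sigma^2$ | $\Theta\big(T(1+\min\{\sqrt d\,\sigma/\varepsilon,\ \sigma^2/\varepsilon^2\})\big)$ |
| $\operatorname{tr}\Sigma_x^{1/2}\le\sigma$ | $\Theta\big(T(1+\sigma/\varepsilon)\big)$ |
| $\lambda_j(\Sigma_x)\le j^{-2a}$, with $\frac12<a<1$ and $d\ge\varepsilon^{-1/a}\ge1$ | $\Theta_a(T\varepsilon^{-1/a})$ |

The upper bounds follow by bounding $Q_\varepsilon$. For the first two lower bounds, take the flat spectrum $\sigma_j=\sigma/\sqrt d$ and the rank-one spectrum, respectively.

The first row shows that the rate of [SZ23] is optimal and removes its logarithmic factors. The other rows are dimension-free speedups, because the classical $\varepsilon^{-4}$ lower bound of [ACD+23] already holds for rank-one noise.

### 1.2 Techniques

**Upper bound.** We run normalized gradient descent with a gradient estimator that adapts to the covariance. Standard quantum mean estimation has Euclidean error about $\sqrt{d\operatorname{tr}\Sigma}/n$ with $n$ queries [CHJ22]. Rescaling the data by $\Sigma^{-1/4}$ improves this to $\operatorname{tr}(\Sigma^{1/2})/n$. This rescaling is used for private mean estimation by Aumüller et al. [ALNP23] and Dagan et al. [DJY+24], and the latter also treat learned high-variance coordinates separately from the rest.

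Here $\Sigma$ is unknown and may be dominated by rare events. We learn a substitute by scanning a long stream of samples and keeping $O(n)$ of them in expectation. A quantum algorithm can simulate this scan with $O(n)$ queries. The rule for keeping a sample combines online row sampling [CMP16] with the potential $\operatorname{tr}S^{1/2}$ of AdaGrad [DHS11].

**Lower bound.** As in [CDHS20, ACD+23], the algorithm must discover a chain of hidden directions, which we call keys, and noise slows each discovery. We need two further ingredients.

- *A long chain in few dimensions.* A clock coordinate specifies which keys are in use, so blocks of coordinates can be reused. Smoothness allows a key of length $r$ to protect a decrease of only $O(r^2)$ in function value. We therefore pass the accumulated decrease from short keys to longer ones, in the order in which one pebbles a binary tree. Only $O(\log T)$ keys are in use at once.
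- *A bound that adds along the chain.* A stochastic gradient reveals random parts of the next key, with probabilities fitted to the spectrum. We construct one progress operator for the entire chain and show that a query changes it by $O(1/(1+Q))$. The argument combines the adversary method [Amb02] with Zhandry's compression of a random oracle [Zha19].

### 1.3 Related work

**Quantum mean estimation.** Kothari and O'Donnell [KO23] give the optimal scalar estimator. Cornelissen, Hamoudi and Jerbi [CHJ22] treat vectors using Jordan's Fourier method [Jor05], and Tang [Tan25] reduces their logarithmic overhead. We avoid logarithms by using the transducers of Belovs, Jeffery and Yolcu [BJY24]. Our elementary step uses Cayley-transform phases, as does [KO23]. A transducer for rejection sampling appears in [CAG26].

**Stationary points in low dimension.** In fixed dimension, noiseless gradient descent can be improved [Vav93, BM20], so Theorem 1.2 needs some condition on $d$. Its noiseless case gives $\Omega(\varepsilon^{-2})$ in dimension $O(\log^2(1/\varepsilon))$, for classical randomized algorithms as well. Hidden paths with a clock coordinate appear in lower bounds for discrete local search [Zha06].

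**Comparison with [SZ23].** Sidford and Zhang study the same problem under a bound on $\operatorname{tr}\Sigma_x$. Their lower bounds concern mean estimation and convex optimization. They also consider mean-squared smoothness, a stronger assumption that we do not make. Extensions to heavy-tailed noise appear in [LLA+26, Sen26], and the latter also uses a quantum estimator inside normalized gradient descent.

### 1.4 Organization

Section 2 defines the model. Section 3 gives the algorithm, with two quantum subroutines deferred to Appendix A. Section 4 proves the lower bound, and Section 5 lists open questions.

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and operator norms for matrices. Negative powers of a positive semidefinite matrix are taken on its range. The letters $c,C$ denote positive universal constants that may change between occurrences. Notation introduced in Section 3 or Section 4 is local to that section.

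If $0\preceq B\preceq B'$, then $B^{1/2}\preceq B'^{1/2}$. Consequently,

$$y^\top B'^{-1/2}y\le y^\top B^{-1/2}y\qquad\text{for }y\in\operatorname{range}(B).\tag{1}$$

### 2.1 The optimization problem

An instance is a function $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$, together with a stochastic gradient of mean $\nabla F(x)$ and covariance $\Sigma_x$ at each $x$. It has *noise profile* $\boldsymbol\sigma$ if $\lambda_j(\Sigma_x)\le\sigma_j^2$ for all $j,x$. An algorithm *solves* the instance if it outputs $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

**Definition 2.1 (Sampling oracle).** A sampling oracle for a random vector $X$ with law $p$ on a known finite set $\mathcal X$ is a unitary that prepares
$$\psi=\sum_{x\in\mathcal X}\sqrt{p(x)}\,|x\rangle|\mathrm{junk}_x\rangle .$$
A query applies this unitary or its inverse, possibly with a control.

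**Definition 2.2 (Seed oracle).** If $F=|\Omega|^{-1}\sum_{\omega\in\Omega}f_\omega$, the seed oracle maps
$$|x,\omega,z\rangle\mapsto|x,\omega,z\oplus(f_\omega(x),\nabla f_\omega(x))\rangle .$$
The stochastic gradient is $\nabla f_\omega(x)$ for uniform $\omega$.

The upper bound uses only sampling oracles at classically chosen points. The lower bound allows the seed oracle, which implements a sampling oracle with one query. Query and output points range over an arbitrary finite set chosen by the algorithm. Our hard family is finite, so its responses can be encoded exactly. We count only queries.

### 2.2 Quantum tools

Let $\psi\in\mathcal H$ be as above. The reflection $R=2\psi\psi^*-I$ costs two queries. A *transducer* is a unitary $V$ on a space $\mathcal P\oplus(\mathcal H\otimes\mathcal W)$ that does not depend on $\psi$. It takes $\xi\in\mathcal P$ to $\tau\in\mathcal P$ *at cost* $w$ if
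$$V\big(\xi\oplus(R\otimes I)v\big)=\tau\oplus v\quad\text{for some }v\text{ with }\|v\|^2\le w.$$

**Lemma 2.3 ([BJY24]).** *(i) Costs add under sequential composition. For transducers acting on orthogonal branches of a state, costs are averaged with the squared amplitudes as weights. (ii) With $k$ controlled applications of $R$, one can map a unit vector $\xi$ to within distance $2\sqrt{w/k}$ of $\tau$.*

*Proof.* For (i), take the direct sum of the vectors $v$, scaled by the amplitudes in the second case. For (ii), split $\xi$ into $k$ orthogonal copies of $\xi/\sqrt k$. Apply $V(I\oplus(R\otimes I))$ to each in turn, sharing the second summand, and recombine. This is exact if the shared summand starts at $v/\sqrt k$, in which case it also ends there. Omitting that vector from the input and the output costs at most $2\sqrt{w/k}$. ∎

**Lemma 2.4 ([Zha15]).** *A quantum algorithm with $q$ queries distinguishes a uniformly random permutation of $\Omega$ from a uniformly random function $\Omega\to\Omega$ with advantage $O(q^3/|\Omega|)$.*

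## 3 Optimal algorithm under unknown covariance

The gradient estimator uses two subroutines. A *trial with rule* $\rho:\mathcal X\to[0,1]$ draws $X$ and keeps it with probability $\rho(X)$. Its outcome is the kept value, or nothing.

**Lemma 3.1 (Simulating trials).** *Consider $\ell$ trials whose rules $\rho_t:\mathcal X\to[0,h]$ are functions of earlier outcomes, where $h\le1/2$ and $\ell h^2\le1$. Suppose $\mathbb E\rho_t(X)^2\le\theta_t^2$ for known $\theta_t>0$, with the expectation over the history and a fresh $X$. For $\beta\in(0,1)$, the outcomes can be generated to total variation distance $\beta+\ell h^2$ with $O((1+\sum_t\theta_t)/\beta^2)$ queries.*

**Lemma 3.2 (Fourier estimation).** *Let $u:\mathcal X\to\mathbb R^d$ satisfy $\|u\|\le1$, let $(e_j)$ be an orthonormal basis, and let $n\ge1$ be an integer. With $O(n/\beta^2)$ queries, one can generate, to total variation distance $\beta+\beta\sqrt{1+n^2\mathbb E\|u(X)\|^2/4}$, a random vector $\hat u$ satisfying*
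$$\mathbb E\langle e_j,\hat u-\mathbb Eu(X)\rangle^2\le32/n^4\quad\text{for all }j.$$

For $S\succeq0$, put $H=S^{1/2}$ and $A=4\operatorname{tr}H$. Set $r_S(0)=0$. For $y\ne0$, let $r_S(y)$ be the largest $r\in(0,1]$ such that

$$Ar^2\le y^\top(S+yy^\top/r)^{-1/2}y.\tag{2}$$

The right side is continuous in $r$. By (1), it is at least $\sqrt r$ times its positive value at $r=1$. So $r_S(y)$ exists, and equality holds in (2) when $r_S(y)<1$.

Put $H_y=(S+yy^\top/r_S(y))^{1/2}$ and $D_y=H_y-H$. When $0<r_S(y)<1$, define
$$u(y)=A^{-1/2}S^{1/4}H_y^{-1}y,\qquad b(y)=D_yH_y^{-1}y.$$
Otherwise set $u(y)=0$ and $b(y)=y$. In both cases,

$$y=A^{1/2}S^{1/4}u(y)+b(y).\tag{3}$$

> **Algorithm 1: $\mathrm{Mean}_n(X)$.** Let $\beta=1/40$, $h=\beta/n^2$ and $\ell=n^2/h$.
>
> 1. Draw one sample $X_0$. Put $Y=X-X_0$ and $S=0$.
> 2. Run $\ell$ trials on $Y$ with rule $hr_S$. Whenever a value $y$ is kept, update $S\leftarrow S+yy^\top/r_S(y)$.
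> 3. Freeze $S$ and run $\ell$ more trials with rule $hr_S$. Let $\hat b=n^{-2}\sum b(y)/r_S(y)$, summed over the values kept in this step.
> 4. Obtain an estimate $\hat u$ of $\mathbb Eu(Y)$ from Lemma 3.2, using an eigenbasis of $S$.
> 5. Return $X_0+A^{1/2}S^{1/4}\hat u+\hat b$.

**Proposition 3.3.** *Algorithm 1 can be implemented with $O(n)$ queries. If $X$ has covariance $\Sigma$ and $n\ge Q_\alpha(\Sigma)$, its output is within $C_1\alpha$ of $\mathbb EX$ with probability at least $3/4$, for a universal $C_1\ge1$.*

**Theorem 3.4.** *Let $T\ge1$ and suppose $Q_\varepsilon(\Sigma_x)\le Q$ for all $x$. Given $L,\Delta,\varepsilon,Q$, normalized gradient descent with Algorithm 1 solves the instance with $O(T(1+Q))$ sampling queries.*

### 3.1 Accuracy analysis

We first analyze the ideal algorithm, in which both subroutines have their exact target distributions. Let $\lambda(S)=\mathbb E_Y\,r_S(Y)^2$, and let $S_t$ be the matrix after $t$ trials.

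**Lemma 3.5.** *Conditionally on $X_0$, we have $\mathbb E\lambda(S_t)\le(1+ht/4)^{-1}$ for $0\le t\le\ell$.*

*Proof.* Fix $S$ and write $r=r_S$. For $y\ne0$, let $q(y)=y^\top H_y^{-1}y$ and $\kappa(y)=q(y)/r(y)$, and set $\kappa(0)=0$. Since $0\preceq D_y\preceq H_y$,

$$\kappa(y)=\operatorname{tr}\big(H_y^{-1}(H_y^2-H^2)\big)=2\operatorname{tr}D_y-\operatorname{tr}(D_yH_y^{-1}D_y)\in[\operatorname{tr}D_y,\ 2\operatorname{tr}D_y].\tag{4}$$

Suppose $y$ is kept, and mark the updated quantities with primes. Then $A'\ge A+2\kappa(y)$. By (1) and (2), every $z\ne0$ satisfies $r'(z)\le r(z)$ and $A'r'(z)^2\le q(z)$. We claim that

$$r'(z)^2\le r(z)^2\big(1-r(y)/2\big)\qquad\text{if }\kappa(z)\le\kappa(y).$$

If $r(z)=1$, then $r'(z)^2\le\kappa(z)/(2\kappa(y))\le1/2$. If $r(z)<1$, then $q(z)=Ar(z)^2$ and $\kappa(y)\ge Ar(y)$, so $r'(z)^2\le r(z)^2/(1+2r(y))$. Both bounds imply the claim.

Let $Y'$ be an independent copy of $Y$. By symmetry, the expected decrease of $\lambda$ in one trial is at least
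$$\frac h2\,\mathbb E\big[r(Y)^2r(Y')^2\,\mathbf 1\{\kappa(Y')\le\kappa(Y)\}\big]\ge\frac h4\lambda(S)^2.$$
By Jensen's inequality, $e_t=\mathbb E\lambda(S_t)$ satisfies $e_{t+1}\le e_t-he_t^2/4$. So $1/e_t$ grows by at least $h/4$ per step, and $e_0\le1$. ∎

Put $\theta_t=h(1+ht/4)^{-1/2}$. Since $h\ell=n^2$,

$$\mathbb E\lambda(S_\ell)\le\frac4{n^2},\qquad\sum_{t<\ell}\theta_t\le h+\int_0^{n^2}\frac{2\,ds}{\sqrt s}\le5n.\tag{5}$$

**Lemma 3.6.** *We have $\|u(y)\|\le r_S(y)$ for all $y$. If $n\ge Q_\alpha(\Sigma)$, the ideal algorithm has error $O(\alpha)$ with probability at least $1-4\beta$.*

*Proof.* Suppose $0<r=r_S(y)<1$, and put $z=H_y^{-1}y$, so that $z^\top H_yz=q(y)=Ar^2$. Then $\|u(y)\|^2=z^\top Hz/A\le r^2$. By (4),
$$\|b(y)\|^2\le\operatorname{tr}(D_y)\,z^\top D_yz\le\kappa(y)q(y)=A^2r^3.$$
Hence $\|b(y)\|^2/r_S(y)\le A^2r_S(y)^2+\|y\|^2$ for every $y\neq0$. Conditionally on $X_0$ and $S$, the estimate $\hat b$ is unbiased, and

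$$\mathbb E\|\hat b-\mathbb Eb\|^2\le\frac{A^2\lambda(S)+\mathbb E_Y\|Y\|^2}{n^2},\qquad\mathbb E\|A^{1/2}S^{1/4}(\hat u-\mathbb Eu)\|^2\le\frac{8A^2}{n^4}.\tag{6}$$

It remains to bound $A$. Let $\sigma_j^2$ be the eigenvalues of $\Sigma$. At most $n$ of the $\sigma_j$ exceed $\alpha$, so
$$\sum_{j\le n}\sigma_j\le2n\alpha,\qquad\sum_{j>n}\sigma_j^2\le n\alpha^2,\qquad\operatorname{tr}\Sigma\le5n^2\alpha^2.$$
Write $S=ZZ^\top$, where $Z$ has one column for each of the $J$ values kept in Step 2. Then $\mathbb EJ\le5n$ by (5). Averaging also over $X_0$ gives $\mathbb ES=2n^2\Sigma$.

The quantity $\operatorname{tr}S^{1/2}$ is the nuclear norm of $Z$. In the eigenbasis of $\Sigma$, split $Z$ into its first $n$ rows and a remainder of rank at most $J$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\operatorname{tr}S^{1/2}\le\sum_{j\le n}\sqrt{\mathbb ES_{jj}}+\Big(\mathbb EJ\sum_{j>n}\mathbb ES_{jj}\Big)^{1/2}\le6n^2\alpha .$$

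By Markov's inequality, with probability $1-3\beta$ we have $A=O(n^2\alpha)$, $\lambda(S)=O(n^{-2})$ and $\mathbb E_Y\|Y\|^2=O(n^2\alpha^2)$. Both bounds in (6) are then $O(\alpha^2)$. Identity (3) and one more application of Markov's inequality finish the proof. ∎

### 3.2 Query analysis

*Proof of Proposition 3.3.* Apply Lemma 3.1 to all $2\ell$ trials together, with $\theta_t=2h/n$ in Step 3. By (5), $\sum_t\theta_t\le7n$. This uses $O(n)$ queries and incurs total variation error $\beta+2\ell h^2=3\beta$. Step 4 uses $O(n)$ queries. Since $\mathbb E_Y\|u(Y)\|^2\le\lambda(S)$, its total variation error, averaged over the ideal $S$, is at most $(1+\sqrt2)\beta$. With Lemma 3.6, the failure probability is at most $10\beta=1/4$. ∎

*Proof of Theorem 3.4.* Let $\alpha=\varepsilon/(36C_1)$ and $n=\lceil(36C_1)^2(1+Q)\rceil$, so that $n\ge Q_\alpha(\Sigma_x)$ for all $x$. Start at $x_0=0$. At $x_t$, compute an estimate $\hat g_t$ with Algorithm 1, and set $x_{t+1}=x_t-\eta v_t$. Here $\eta=\varepsilon/(9L)$, and $v_t=\hat g_t/\|\hat g_t\|$, or $v_t=0$ if $\hat g_t=0$.

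The inner product $\langle\nabla F(x_t),v_t\rangle$ is always at least $-\|\nabla F(x_t)\|$. With conditional probability at least $3/4$, it is at least $\|\nabla F(x_t)\|-\varepsilon/18$. Smoothness therefore gives
$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\eta\Big(\frac12\mathbb E\|\nabla F(x_t)\|-\frac\varepsilon{18}\Big)+\frac{L\eta^2}2 .$$
Sum over $N=\lceil162T\rceil$ steps and let $\hat x$ be uniform among $x_0,\dots,x_{N-1}$. Then
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{2\Delta}{\eta N}+\frac\varepsilon9+L\eta\le\frac\varepsilon3 .$$
Markov's inequality completes the proof. ∎

## 4 Lower bound

**Theorem 4.1.** *Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ and $Q=Q_\varepsilon(\boldsymbol\sigma)$. Suppose $T\ge C$ and $d\ge C\log T\cdot\log(T(1+Q))$. There is a finite family of instances with noise profile $\boldsymbol\sigma$ such that any quantum algorithm solving all of them makes at least $cT(1+Q)$ queries to the seed oracle.*

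We work at unit scale and rescale in Section 4.4.

### 4.1 A long chain in few dimensions

**Levels.** Define sequences $W_0=(0)$ and $W_l=(l)\,W_{l-1}\,(l)\,W_{l-1}\,(l)$. They list the heights seen in a tour of a binary tree. Fix $h\ge2$ and write $W_h=(\ell_1,\dots,\ell_n)$. Put $m=2^{h-1}$, so that $n\le8m$, and put $r_i=2^{\ell_i/2}$.

An index $i$ is *inner* if $1<i<n$. For inner $i$, let $i^+$ be the first $j>i$ with $\ell_j\ge\ell_i$. The recursion gives two facts.

- **(T1)** Consecutive levels differ by one. Hence $\ell_{i^+}\in\{\ell_i,\ell_i+1\}$. Moreover, $i^+=j$ is possible only if $i=j-1$ or $i$ is the last index before $j$ of level $\ell_j$.
- **(T2)** The maximal runs of levels at most $l$ are the copies of $W_l$. The sum of $r_i$ over one copy is at most $2^l(1+3\sum_{k\ge1}2^{-k/2})\le9\cdot2^l$.

Call the first zero in each copy of $W_1$ *marked*. There are $m$ marked indices, and any two differ by at least six.

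**The clock.** Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $y_1=0$. For $1\le i<n$, let $y_{i+1}=y_i+r_i$ and $\chi_i(y)=\chi((y-y_i)/r_i)$. Set $\chi_0=1$ and $\chi_n=0$. By convention, $y_i=-\infty$ for $i<1$ and $y_i=\infty$ for $i>n$.

The functions $\phi_i=\chi_{i-1}-\chi_i$ form a partition of unity, and $\phi_i$ vanishes outside $(y_{i-1},y_{i+1})$. For inner $i$, define
$$\tau_i=\int\phi_i\in[r_i/2,2r_i],\qquad\theta_i(y)=\frac1{\tau_i}\int_{-\infty}^y\phi_i,\qquad\zeta_i=\phi_{i-1}+\phi_i+\phi_{i+1}.$$
Thus $\zeta_i=1$ on $[y_{i-1},y_{i+1}]$. With $\theta_n=0$, put
$$M_i=\tau_i+\sum_{k:\,k^+=i}M_k,\qquad B_i=M_i(\theta_i-\theta_{i^+}).$$
The function $B_i$ measures the decrease in value held by key $i$ until it is passed to key $i^+$.

The difference $\theta_i-\theta_{i^+}$ starts at zero, is nondecreasing and then nonincreasing, and has a nonnegative limit. So $B_i\ge0$. By (T2), $M_i\le18r_i^2$. Together with (T1), this gives

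$$B_i=O(r_i^2),\quad|B_i'|=O(r_i),\quad|B_i''|=O(1),\qquad\sum_iB_i=\sum_i\tau_i\theta_i=O(m).\tag{7}$$

**Blocks and keys.** A point $x$ consists of the clock $y$ and several blocks of coordinates. All marked indices share one block of dimension $D$. The other inner indices of each level are assigned cyclically to four blocks of dimension $K$. The total dimension is at most $1+D+4(h+1)K$.

Call $i$ *live* at $y$ if $y\in(y_{i-3},y_{i^++2})$. If $i<j$ share a block, then $j\ge i^++5$. Thus each block has at most one live index at any $y$.

Let $x^{(i)}$ be the block of index $i$, and let its key $u_i$ be a unit vector in that block. Define
$$\rho(z)=z\,\chi\big((9-\|z\|^2)/5\big),\qquad a_i(x)=\langle u_i,\rho(x^{(i)}/r_i)\rangle .$$
The map $\rho$ is the identity on $\|z\|\le2$ and has norm at most $3$. Its first two derivatives are bounded independently of the dimension. Let
$$g_i=\chi(4a_i-2),\qquad\kappa(a)=\int_{-\infty}^a\chi(4s-1)\,ds,$$
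and set $g_1=1$ and $g_n=0$. The gate $g_i$ is $0$ for $a_i\le1/2$ and $1$ for $a_i\ge3/4$. The function $\kappa$ vanishes for $a\le1/4$ and has slope $1$ for $a\ge1/2$.

The hard function is

$$\begin{aligned}F(x)={}&y-2\int_0^y\phi_1-2\sum_iB_i(y)\,g_i\\&-\eta\sum_ir_i\zeta_i(y)\Big[(g_{i-1}+g_{i+1})(a_i+3)+\kappa(a_i)\Big]\\&+C_*\sum_{\text{blocks }B}\big(\|x_B\|-r_B\big)_+^2 .\end{aligned}\tag{8}$$

The sums over $i$ run over inner indices, and $r_B$ is the common value of $r_i$ in block $B$. The first line drives the clock forward when the current key is present and backward otherwise. The second line pulls blocks toward their keys, and the third confines them. Key $i$ affects $F$ only while $i$ is live.

**Lemma 4.2.** *There are universal constants $\eta\in(0,1)$ and $C_*,C_0\ge1$ such that, for all unit keys:*

*(a) $\nabla F$ is $C_0$-Lipschitz and $F(0)-\inf F\le C_0m$;*

*(b) if $\|\nabla F(x)\|<\eta/2$, then $a_{n-1}(x)>1/2$.*

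*Proof.* (a) By (7) and (T1), each summand in the first two lines has Hessian of norm $O(1)$. At a given $y$, only $O(1)$ summands have a nonzero derivative in $y$ or couple different blocks. The other nonzero summands act on distinct blocks. Hence the total Hessian of these lines has norm $O(1)$. The third line has $2C_*$-Lipschitz gradient.

We have $F(0)\le0$ and $y-2\int_0^y\phi_1\ge-2r_1$. The two sums over $i$ are $O(m)$, by (7) and because only $O(1)$ of the $\zeta_i$ are nonzero at once. This proves (a).

(b) The gradient of the first two lines in a block $B$ has norm $O(r_B)$. Choose $C_*$ so that $\|x_B\|\ge2r_B$ forces $\|\nabla F\|\ge1$. Choose $\eta$ so that the $y$-derivative of the second line is at most $1/2$ in absolute value.

The $y$-derivative of the first line is $\sum_{i=1}^n\phi_i(y)\nu_i$, where $\nu_1=-1$, $\nu_n=1$, and for inner $i$,
$$\nu_i=1-\frac2{\tau_i}\Big(M_ig_i-\sum_{k:\,k^+=i}M_kg_k\Big).$$
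For every $i$, it follows that

$$g_i=0\ \Rightarrow\ \nu_i\ge1,\qquad g_i=1\ \Rightarrow\ \nu_i\le-1.\tag{9}$$

Now suppose $\|\nabla F(x)\|<\eta/2$. Then $\|x_B\|<2r_B$ in every block, and $|\sum_i\phi_i\nu_i|<1$. In particular, $y\in[y_i,y_{i+1}]$ for some $1\le i<n$. We claim that, for inner $j\in\{i,i+1\}$,

$$a_j\ge1/2\ \text{ or }\ g_{j-1}=1\ \text{ or }\ g_{j+1}=1\quad\Longrightarrow\quad g_j=1.\tag{10}$$

Put $z=x^{(j)}/r_j$. Every term of $F$ is nonincreasing in $a_j$, and $j$ is the only live index of its block. The gradient in that block is therefore $-\lambda u_j+\lambda'z$ with $\lambda,\lambda'\ge0$, and $\lambda'=0$ if $\|z\|\le1$. Since $\zeta_j(y)=1$, the hypothesis of (10) gives $\lambda\ge\eta$.

If $a_j\le3/4$, then either $\lambda'=0$ or the cosine between $z$ and $u_j$ is at most $3/4$. In both cases the block gradient has norm at least $\eta/2$, a contradiction. This proves (10).

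By (10), $g_i,g_{i+1}\in\{0,1\}$, and they are equal unless $i=n-1$ and $g_{n-1}=1$. If they were equal, (9) would give $|\phi_i\nu_i+\phi_{i+1}\nu_{i+1}|\ge1$. Hence $g_{n-1}=1$. ∎

### 4.2 Hiding the keys in anisotropic noise

Let $s_1\ge\dots\ge s_k\ge0$ be target noise levels. Put $Q'=\sum_j\min\{s_j,s_j^2\}$ and $\bar Q=\max\{1,Q'\}$.

If $Q'\ge1$, create one *group* for each $s_j>0$. Give it weight $w_j=\min\{s_j,s_j^2\}/Q'$ and a rational probability $p_j\le1$ with $w_j/s_j^2\le p_j\le2w_j/s_j^2$. If $Q'<1$, use a single group with $w_1=p_1=1$.

In both cases $\sum_jw_j=1$, $p_j\le2/\bar Q$ and $p_jw_j\le2/\bar Q^2$. Let $J$ contain each group $j$ independently with probability $p_j$, and let $w(J)=\sum_{j\in J}w_j$. Then

$$\mathbb E\,w(J)^2\le\Big(\sum_jp_jw_j\Big)^2+\sum_jp_jw_j^2\le\frac6{\bar Q^2}.\tag{11}$$

Give group $j$ its own $\lceil Kw_j\rceil$ coordinates of the marked block, so that $D\le k+K$. Each such coordinate $e$ has weight $v_e=w_j/\lceil Kw_j\rceil\le1/K$.

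**Secrets.** For $1\le t\le m$, *link* $t$ consists of the $t$-th marked index and the subsequent inner indices before the next marked one. Its secret is a uniformly random pair $(b_t,c_t)\in\{\pm1\}^D\times\{\pm1\}^K$. Its marked index has key $u^t=(\sqrt{v_e}\,b_{t,e})_e$, and its other indices have key $c_t/\sqrt K$. Indices before the first link have fixed public keys.

**Seeds.** Choose a finite set $\Omega$ and a map $J_0$ on $\Omega$ such that $J_0(\omega)$ has exactly the law of $J$ for uniform $\omega$. The set $\Omega$ can be arbitrarily large. Let $\pi_1,\dots,\pi_m$ be independent random permutations of $\Omega$, and put
$$\hat u^{t,\omega}=\sum_{j\in J_0(\pi_t(\omega))}\frac{u^t|_j}{p_j},$$
where $u^t|_j$ is the part of $u^t$ in group $j$.

Define $f_\omega$ from (8) by one change. For the marked index $i$ of each link $t$, replace the factor $a_i+3$ by $\langle\hat u^{t,\omega},\rho(x^{(i)})\rangle+3$. The gates and the terms $\kappa(a_i)$ still use the true keys.

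Say that $x$ *hits* link $t$ if $a_i(x)\ge1/4$ for some index $i$ of that link.

**Lemma 4.3.** *After increasing $C_0$, the following hold.*

*(a) The average of the $f_\omega$ is $F$, and the noise profile is $(C_0s_1,\dots,C_0s_k,0,\dots)$.*

*(b) If $x$ hits none of the links $t,\dots,m$, then $f_\omega$ agrees near $x$ with a function $f^{(t)}_\omega$ determined by the secrets of links $1,\dots,t-1$ and by $\hat u^{1,\omega},\dots,\hat u^{t,\omega}$.*

*Proof.* (a) The vector $\hat u^{t,\omega}$ has mean $u^t$. Its covariance has one eigenvalue $w_j(1-p_j)/p_j\le s_j^2$ for each group, and its other eigenvalues vanish. The functions $\zeta_i$ of marked indices have disjoint supports. So $\nabla f_\omega(x)-\nabla F(x)$ is a linear image of a single vector $\hat u^{t,\omega}-u^t$, under a map of norm $O(1)$ that does not depend on $\omega$.

(b) Define $f_\omega^{(t)}$ by setting $g_i=\kappa(a_i)=0$ for all indices in links $t,\dots,m$. It agrees with $f_\omega$ near $x$. Among these indices, only the marked index of link $t$ can have a neighbor with a nonzero gate, and its remaining term uses only $\hat u^{t,\omega}$ and that gate. ∎

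### 4.3 Progress per query

In this subsection the $\pi_t$ are independent random *functions*, so the sets $J_0(\pi_t(\omega))$ are independent. Lemma 4.3(b) is unaffected.

**Purification.** Keep the secrets in uniform superposition. For each $(t,\omega)$, keep a cell in the state
$$\psi_{b_t}=\sum_J\sqrt{\Pr[J]}\;\big|J,\ b_t|_J\big\rangle ,$$
whose basis value determines $\hat u^{t,\omega}$. Give each cell one more basis state $|\bot\rangle$, read as $\hat u^{t,\omega}=0$. The query is then a Hermitian unitary $O$, controlled on the secrets and cells. Define $O_t$ in the same way from $f^{(t)}_\omega$.

Let $U_b$ be the reflection $I-(|\bot\rangle-\psi_b)(|\bot\rangle-\psi_b)^*$, which exchanges $|\bot\rangle$ and $\psi_b$. Change basis by applying $U_{b_t}$ to every cell $(t,\omega)$, controlled on $b_t$. From now on, $O$ and $O_t$ denote the conjugated operators. The initial state is a product of uniform secrets and empty cells. The change of basis commutes with the algorithm's own operations and with every test of a secret, including the hit tests.

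Let $P_{t,j}$ project onto the orthogonal complement of the uniform state of the bits of $b_t$ in group $j$. Define $P_{t,*}$ likewise for $c_t$. The information acquired about link $t$ is measured by
$$N_t=\sum_jw_jP_{t,j}+P_{t,*}.$$
These operators commute, and all of them vanish on the initial state.

**Lemma 4.4.** *Let $\gamma=1/2304$. For every point $x$ and every index $i$ of link $t$,*
$$\big\|\mathbf 1\{a_i(x)\ge1/4\}\;\mathbf 1\{N_t\le\gamma\}\big\|\le e^{-\gamma K}.$$

*Proof.* As an operator, $a_i(x)=\sum_e\sqrt{v_e}\,\rho_eZ_e$. Here $Z_e$ is the sign of bit $e$, $\sum_e\rho_e^2\le9$, and $v_e=1/K$ for an unmarked key. Let $P_e=|-\rangle\langle-|$ on bit $e$. The operator $\tilde N=\sum_ev_eP_e$ commutes with $N_t$ and satisfies $\tilde N\preceq N_t$.

For one bit, real $s$ and $0<p\le1$, the matrix of $e^{-pP}e^{2sZ}e^{-pP}$ in the basis $|\pm\rangle$ is
$$\cosh(2s)\begin{pmatrix}1&e^{-p}\tanh2s\\e^{-p}\tanh2s&e^{-2p}\end{pmatrix}.$$
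Its largest eigenvalue is at most $\cosh(2s)\big(1+4s^2/(e^{2p}-1)\big)\le e^{4s^2/p}$. Thus $\|e^{sZ}e^{-pP}\|\le e^{2s^2/p}$.

Take the tensor product with $s=\lambda\sqrt{v_e}\rho_e$ and $p=Kv_e$. This gives $\|e^{\lambda a_i}e^{-K\tilde N}\|\le e^{18\lambda^2/K}$. For $\lambda>0$, the norm in the lemma is therefore at most $\exp(-\lambda/4+18\lambda^2/K+\gamma K)$. Choose $\lambda=K/144$. ∎

Let $\Lambda_t$ project onto the subspace where $N_t,\dots,N_m\le\gamma$. By Lemma 4.3(b), $O$ and $O_t$ agree unless the query point hits one of these links. Hence

$$\|(O-O_t)\Lambda_t\|\le\delta:=2\sqrt n\,e^{-\gamma K}.\tag{12}$$

Fix $K=\lceil C\log(m\bar Q)\rceil$, with $C$ large enough that $\delta\le1/(m^3\bar Q)$.

**Lemma 4.5.** *The operator $O_t$ acts trivially on the secrets of links after $t$, and $\|[N_t,O_t]\|\le28/\bar Q$.*

*Proof.* Before the change of basis, $O_t$ does not act on the secrets of links $t,\dots,m$. Among the cells of these links, it reads only $(t,\omega)$, where $\omega$ is the queried seed. The reflections on their other cells therefore cancel. For each fixed $\omega$, we obtain $O_t=UO'U$, where $O'$ does not act on those secrets and $U$ applies $U_{b_t}$ to cell $(t,\omega)$.

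Write $U=I-2VV^*$ for the isometry $V|b\rangle=|b\rangle(|\bot\rangle-\psi_b)/\sqrt2$. Let $V_J|b\rangle=|b\rangle|J,b|_J\rangle$. Then
$$N_tV-VN_t=-\frac1{\sqrt2}\sum_J\sqrt{\Pr[J]}\,(N_tV_J-V_JN_t).$$
The summands have orthogonal ranges. Since $V_J$ reads only the groups in $J$, we have $\|N_tV_J-V_JN_t\|\le2w(J)$. By (11), $\|N_tV-VN_t\|\le\sqrt{12}/\bar Q$. Finally,
$$\|[N_t,O_t]\|\le2\|[N_t,U]\|\le8\|N_tV-VN_t\|\le28/\bar Q.\qquad∎$$

Fix a smooth compactly supported $\xi:\mathbb R\to[0,1]$ with $\xi(0)=1$ and $\xi=0$ on $[\gamma,\infty)$. For $0\le t\le m$, let $E_t$ project onto $N_{t+1}=\dots=N_m=0$, with $E_m=I$. Define
$$\Gamma_t=\xi(N_t)E_t,\qquad\Gamma=\sum_{t=1}^m\Gamma_t.$$
The operator $\Gamma$ counts the links that remain to be learned. It satisfies $0\preceq\Gamma\preceq mI$ and equals $m$ on the initial state.

**Lemma 4.6.** $\|[O,\Gamma]\|\le C/\bar Q$.

*Proof.* Fourier inversion and the inequality $\|[e^{isN_t},O_t]\|\le|s|\,\|[N_t,O_t]\|$ give $\|[\xi(N_t),O_t]\|\le C/\bar Q$. The operator $O_t$ commutes with $E_t$, and $\Gamma_t=\Lambda_t\Gamma_t=\Gamma_t\Lambda_t$. By (12) and its adjoint,

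$$\|[O,\Gamma_t]\|\le\|[O_t,\Gamma_t]\|+2\delta\le C/\bar Q.\tag{13}$$

Let $\Pi_0=E_0$ and $\Pi_t=E_t-E_{t-1}$. These orthogonal projectors sum to $I$ and commute with every $\Gamma_j$. On the range of $\Pi_t$, we have $\Gamma_j=1$ for $j>t$ and $\Gamma_j=0$ for $j<t$. We bound the blocks $\Pi_s[O,\Gamma]\Pi_t$.

If $|s-t|\le1$ and $j\notin\{s,t\}$, then $\Gamma_j$ is the same scalar on both ranges and contributes nothing. By (13), each such block has norm at most $C/\bar Q$. These blocks lie on three diagonals, so their sum also has norm $O(1/\bar Q)$.

If $s\ge t+2$, then $\Pi_sO_{t+1}\Pi_t=0$, because $O_{t+1}$ commutes with $E_{t+1}$. Since $\Pi_t\preceq\Lambda_{t+1}$, inequality (12) gives $\|\Pi_sO\Pi_t\|\le\delta$. Taking adjoints covers $t\ge s+2$. All these blocks together contribute at most $2m(m+1)^2\delta=O(1/\bar Q)$. ∎

### 4.4 Proof of Theorem 4.1

Let $\lambda=3C_0\varepsilon/(\eta L)$, and replace each $f_\omega$ by $x\mapsto(L\lambda^2/C_0)f_\omega(x/\lambda)$. The new objective is $L$-smooth, its initial suboptimality is at most $L\lambda^2m$, and its gradients are scaled by $3\varepsilon/\eta$. Let $m$ be the largest power of two with $L\lambda^2m\le\Delta$. Then $m=\Theta(T)$, and $m\ge2$ because $T\ge C$.

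Take $k=\lceil d/2\rceil$ and $s_j=\eta\sigma_j/(3C_0\varepsilon)$ for $j\le k$. By Lemma 4.3(a), the instances have noise profile $\boldsymbol\sigma$. Since the $\sigma_j$ are nonincreasing, $\bar Q=\Theta(1+Q)$. The construction uses $k+O(hK)$ coordinates, which is at most $d$ by assumption. The objective ignores any remaining coordinates.

Consider an algorithm with $q\le cm\bar Q$ queries, and defer its measurements. By Lemma 4.2(b), a correct output must satisfy $a_{n-1}(\hat x/\lambda)\ge1/4$. This event depends only on the output and the secret of link $m$. By Lemma 2.4, replacing the $m$ permutations by random functions changes its probability by $O(mq^3/|\Omega|)$. Choose $\Omega$ so large that this is at most $1/10$.

In the random-function experiment, only queries change the expectation of $\Gamma$. By Lemma 4.6, for small enough $c$ its final expectation is at least $0.9m$. On the subspace where $N_m\ne0$ we have $\Gamma\preceq I$. That subspace therefore carries squared amplitude at most $0.1m/(m-1)\le0.2$.

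Apply Lemma 4.4 to the component where $N_m=0$. The event has probability at most $(\sqrt{0.2}+e^{-\gamma K})^2\le1/3$. The average success probability over the original family is thus at most $1/3+1/10<2/3$, so the algorithm fails to solve some instance. ∎

## 5 Conclusion and future work

Above a polylogarithmic dimension threshold, the quantum query complexity of finding a stationary point is $\Theta(T(1+Q_\varepsilon(\boldsymbol\sigma)))$. Each noise direction costs the smaller of its classical price $\sigma_j^2/\varepsilon^2$ and its quantum price $\sigma_j/\varepsilon$, and in the worst case this cost is paid at each of $T$ steps.

Our results count queries, and we have not analyzed the gate complexity of Algorithm 1. The lower bound does not cover dimensions below the stated threshold. It also lets the noise eigenvectors depend on the point, so the complexity under a single anisotropic bound $\Sigma_x\preceq\Sigma$ may be smaller. Finally, it would be useful to have a spectral characterization under mean-squared smoothness, where variance reduction becomes available.

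## A Omitted proofs of Section 3

### A.1 An elementary transducer

A function on $\mathcal X$ acts on $\psi$ by multiplication on the value register.

**Lemma A.1.** *Let $z:\mathcal X\to\mathbb C$ have nonnegative real part, let $\theta>0$, and write $\zeta=\mathbb Ez(X)$. A transducer depending only on $z$ and $\theta$ takes*
$$\psi|0\rangle\quad\text{to}\quad\frac{1-\zeta}{1+\zeta}\,\psi|0\rangle+\frac{2\sqrt{\operatorname{Re}z}}{1+\zeta}\,\psi|1\rangle$$
*at cost at most $\theta+\mathbb E|z(X)|^2/\theta$.*

*Proof.* For each $x$, consider the two linear maps sending $(s,t)\in\mathbb C^2$ to
$$\Big(s+t,\ 0,\ \sqrt\theta s+\frac{z(x)s-t}{\sqrt\theta}\Big)\quad\text{and}\quad\Big(s-t,\ 2s\sqrt{\operatorname{Re}z(x)},\ \sqrt\theta s-\frac{z(x)s-t}{\sqrt\theta}\Big).$$
Expanding the squares shows that the two images always have equal norms. So some unitary $V_x$ on $\mathbb C^3$ takes the first image to the second for all $(s,t)$. Apply $V_x$ controlled on $x$, with the first two components forming $\mathcal P$.

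Take $s=1/(1+\zeta)$, $t=\zeta s$ and $v=s\big(\sqrt\theta-(z-\zeta)/\sqrt\theta\big)\psi$. Since $(z-\zeta)\psi\perp\psi$, the reflection $R$ changes the sign of the second term of $v$. This is the required transducer identity. The cost bound follows from $|s|\le1$. ∎

### A.2 Simulating trials: Proof of Lemma 3.1

Let $\Theta=\sum_t\theta_t$. The expected number of kept values is at most $\Theta$. Set all later rules to zero once $J=\lceil2\Theta/\beta\rceil$ values have been kept. This changes the law by at most $\beta/2$ and preserves the moment bounds.

Prepare $J$ copies of $\psi$ and $\ell$ flag qubits. The history is recorded by the earlier flags and by the value registers of the copies already kept. At trial $t$, controlled on this history, apply Lemma A.1 to the first unused copy and flag $t$, with $z=\rho_t/4$ and $\theta=\theta_t$. Do nothing if all copies are used. A copy that is not kept remains exactly in the state $\psi$, so it can be used again.

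Measuring the resulting state gives the desired process, except that each keeping probability is multiplied by $(1+\bar\rho_t/4)^{-2}$, where $\bar\rho_t=\mathbb E_X\rho_t(X)$. The probability of keeping nothing is then at most
$$1-\bar\rho_t+\bar\rho_t^2/2\le(1-\bar\rho_t)(1+h^2).$$
So every history is at most $e^{\ell h^2}$ times as likely as in the desired process. The total variation distance is therefore at most $1-e^{-\ell h^2}\le\ell h^2$.

The same comparison bounds the total cost by $\sum_t(\theta_t+e\theta_t/16)\le2\Theta$. Lemma 2.3 implements the composed transducer to error $\beta/2$ with $O(1+\Theta/\beta^2)$ queries. ∎

### A.3 Fourier estimation: Proof of Lemma 3.2

We use Jordan's method with the cosine window of [LP96]. Work in the basis $(e_j)$, and put $N=n^2$ and $\mu=\mathbb Eu(X)$. Prepare $\psi$ together with a register $k\in\{-N,\dots,N-1\}^d$ having amplitudes $\prod_j\varphi(k_j)$, where $\varphi(k_j)=N^{-1/2}\cos(\pi k_j/2N)$. Under the squared amplitudes, the coordinates of $k$ are independent, centered and bounded by $N$. Hence $\mathbb E_k\langle k,u\rangle^2\le N^2\|u\|^2$.

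Controlled on $k$, apply Lemma A.1 a total of $M$ times, with $z=-i\langle k,u\rangle/(2M)$ and $\theta=n/M$. This multiplies branch $k$ by
$$\exp\big(2iM\arctan(\langle k,\mu\rangle/2M)\big).$$
For $M$ large enough in terms of $n,d,\beta$, this is within $\beta$ of $e^{i\langle k,\mu\rangle}$ on every branch. The total cost is at most $n+n^3\mathbb E\|u\|^2/4$, independently of $M$. Lemma 2.3 with $\lceil4n/\beta^2\rceil$ reflections gives the stated total variation error.

It remains to analyze the ideal product state, whose $j$-th factor is $f(k_j)=\varphi(k_j)e^{ik_j\mu_j}$. Measure this factor in the Fourier basis, and let $\hat u_j\in[-\pi,\pi)$ be the observed frequency. That basis diagonalizes the cyclic shift $\mathsf S$. Since $\varphi(\pm N)=0$,
$$\mathbb E|e^{i\hat u_j}-e^{i\mu_j}|^2=\|(\mathsf S-e^{i\mu_j})f\|^2=\sum_{s=-N}^{N-1}|\varphi(s+1)-\varphi(s)|^2\le\frac{\pi^2}{2N^2}.$$
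Finally, $|\hat u_j-\mu_j|\le\pi+1$, and $|e^{is}-1|\ge0.4|s|$ on that range. Therefore $\mathbb E(\hat u_j-\mu_j)^2\le32/n^4$. ∎
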